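# Sharp Thresholds for Multi-defender Security Games with Partially Rigid Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Ling and Fang showed that two defenders with schedules can find an equilibrium in polynomial time if they may withhold coverage freely, and may have no equilibrium if they can withhold nothing. We determine how much of the positive result survives between these extremes. We keep their model of additive coverage and coverage-independent preferences, with schedule entries scaled to $[0,1]$. Each defender must deliver at least a fraction $\eta$ of its scheduled coverage, and the attacker overlooks differences of at most $\varepsilon$. For any number $n\ge2$ of defenders, an equilibrium is guaranteed if and only if $\varepsilon\ge\eta$.

We then fix $\eta>0$ and ask for an $\varepsilon$-equilibrium of a game that is promised to have an exact one. For two defenders with explicitly listed schedules there are two thresholds, $\alpha=\frac{2\eta(1-\eta)}{3(1+\eta)}$ and $\eta$. The problem is NP-hard if $\varepsilon<\alpha$ or $\varepsilon=0$, and polynomial if $\varepsilon\ge\eta$. For $\alpha<\varepsilon<\eta$ it takes time $N^{O(\log N)}$ on inputs of size $N$. Under the Exponential Time Hypothesis, this exponent is optimal up to powers of $\log\log N$. With compactly represented schedules, or an unbounded number of defenders, every $\varepsilon<\eta$ is NP-hard.

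## 1 Introduction

In a multi-defender security game, several agencies commit to patrols and an attacker strikes a least protected target. The agencies disagree about which loss is most tolerable, so each tries to steer the attack. Song, Ling and Fang [18] studied such games when resources are assigned to *schedules* that cover many targets at once. Their two-defender algorithm for Nash-Stackelberg equilibrium (NSE) assumes that any subset of a schedule is also a schedule (SSAS). Under the opposite assumption of *clearance*, where schedules must be carried out in full, they gave a game with no NSE.

This leaves several ways in which the algorithm might be improved. It might suffice that defenders can withhold most of their coverage. The counterexample perturbs a tie, so a slightly insensitive attacker might restore existence. Failing both, one might at least find an equilibrium whenever there is one.

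We give lower bounds against all three, with matching upper bounds. Let $\eta$ be the fraction of scheduled coverage that a defender must deliver, and let $\varepsilon$ be the attacker's tolerance, with schedule entries in $[0,1]$. Exact equilibria can fail to exist for every $\eta>0$, and the least tolerance that guarantees existence is exactly $\eta$. For fixed $\eta>0$ and $\varepsilon$, the table gives the complexity of finding an $\varepsilon$-NSE of a two-defender game that has an exact NSE. Here
$$\alpha=\alpha(\eta)=\frac{2\eta(1-\eta)}{3(1+\eta)}.$$

| Tolerance | Listed schedules | Compact schedules |
|---|---|---|
| $\varepsilon<\alpha$ or $\varepsilon=0$ | NP-hard | NP-hard |
| $\alpha<\varepsilon<\eta$ | $N^{\tilde\Theta(\log N)}$, assuming the Exponential Time Hypothesis (ETH) | NP-hard |
| $\varepsilon\ge\eta$ | polynomial | polynomial |

For example, if defenders can withhold half of their coverage, the thresholds are $1/9$ and $1/2$. We do not classify the boundary point $\varepsilon=\alpha>0$ for listed schedules.

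## 2 Background and Related Work

Consider a police unit whose route crosses a district of low priority to its own agency. The officers can pay less attention there, but their presence still deters an attacker. The parameter $\eta$ measures this unavoidable protection. SSAS [11] is the case $\eta=0$ and clearance is the case $\eta=1$.

Our model and equilibrium concept come from [18]. Under SSAS, that paper gives polynomial algorithms for two defenders, and for more defenders with monotone schedules. It proves no computational lower bounds. Its tie-breaking rule follows Gan, Elkind and Wooldridge [7], who study games without schedules and with coverage-dependent payoffs. In their model exact existence is NP-hard to decide, but arbitrarily accurate approximate equilibria exist under mild assumptions. Mutzari, Aumann and Kraus [15] obtain robust approximate equilibria against a noisy attacker, also without schedules. Lou and Vorobeychik [13] study existence and the price of anarchy under a different tie-breaking rule. In our games, non-existence and hardness persist at constant tolerance with only two defenders.

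Pessimism about a nearly optimal follower appears, for one leader, in Pita et al. [16] and Gan et al. [8]. The latter prove NP-hardness and give a quasi-polynomial approximation scheme. Like that scheme, our quasi-polynomial algorithm uses the sampling method of Althöfer [2] and Lipton, Markakis and Mehta [12]. Our ETH bound adapts birthday repetition, introduced by Aaronson, Impagliazzo and Moshkovitz [1] and applied to Nash equilibria in [5,3,6]. From [3,6] we take the use of few blocks and of tests indexed by sets of blocks. Our reduction for compact schedules uses a set system in the style of Lund and Yannakakis [14].

## 3 Nash-Stackelberg Equilibrium with Partial Clearance

There are $n$ defenders and $T$ targets. Defender $i$ has a strict order $\succ_i$, where $j\succ_i k$ means that it would rather see $j$ attacked than $k$. It also has a finite nonempty set of schedules $\mathcal S^i\subset[0,1]^T$. A mixture of schedules gives a *capacity* $c^i\in P^i=\operatorname{conv}\mathcal S^i$.

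**Assumption 1 ($\eta$-Clearance).** For a parameter $\eta\in[0,1]$, defender $i$ chooses its coverage $v^i$ from
$$V^i=\{v:\ \eta c\le v\le c\ \text{ for some } c\in P^i\}.$$

Each $V^i$ is a polytope. We write $v^{total}=\sum_i v^i$ and $v^{-i}=v^{total}-v^i$. With two defenders, $i'$ denotes the opponent of $i$. A profile $(\mathbf v,t)$ consists of the defenders' coverages and an attacked target.

**Definition 1 ($\varepsilon$-NSE).** For $\varepsilon\ge0$, let $B_\varepsilon(u)=\{j: u(j)\le\min_k u(k)+\varepsilon\}$. A profile $(\mathbf v,t)$ is an $\varepsilon$-NSE if it satisfies the following conditions.

- *Attacker incentive compatibility ($\varepsilon$-AIC):* $t\in B_\varepsilon(v^{total})$.
- *Defender incentive compatibility:* for every $i$ and $\hat v\in V^i$, the set $B_\varepsilon(\hat v+v^{-i})$ contains a target $k\preceq_i t$.

Writing $\hat u=\hat v+v^{-i}$ and $\min\emptyset=+\infty$, the second condition is equivalent to
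$$\min_{k\preceq_i t}\hat u(k)\ \le\ \min_{j\succ_i t}\hat u(j)+\varepsilon. \tag{1}$$
A $0$-NSE is precisely an NSE in the sense of [18]. Since preferences are ordinal, we measure approximation in units of coverage.

A game is *listed* if its schedules are given explicitly. It is *compact* if each $P^i$ is given by linear constraints, possibly with auxiliary variables, as in the flow formulation of [18]. All data are rational, and $N$ is the input length.

**Definition 2.** $\mathrm{Gap}(\eta,\varepsilon)$ is the problem of distinguishing games under $\eta$-clearance that have an NSE from those that have no $\varepsilon$-NSE.

Membership in $V^i$, and condition (1) for each $i$ and $j$, can be checked by linear programming. Lower bounds for Gap therefore also apply to finding an $\varepsilon$-NSE in a game promised to have an NSE.

## 4 Analysis and Algorithms

We begin with a game in which each defender can fill whatever holes its opponent leaves.

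**Example 1.** The targets form two sets $X_1,X_2$ of size $m$. Defender $i$ prefers every target in $X_i$ to every target in $X_{i'}$. For each $x\in X_i$ and $y\in X_{i'}$, it has a schedule equal to the indicator of $(X_i\setminus\{x\})\cup\{y\}$.

Take any profile, and choose $i$ so that $t\in X_{i'}$. The opponent's capacity is $1-q$ on $X_{i'}$ and $p$ on $X_i$, for some distributions $q$ and $p$. Defender $i$ picks $x$ with $p(x)\le1/m$, draws $y$ from the distribution $\eta q+(1-\eta)/m$, and delivers its full capacity. Then $x$ has total coverage at most $1/m$, while every $y\in X_{i'}$ has at least
$$\eta(1-q(y))+\eta q(y)+\frac{1-\eta}{m}=\frac1m+\eta\Big(1-\frac1m\Big).$$
By (1), there is no $\varepsilon$-NSE for $\varepsilon<\eta(1-1/m)$. In particular, four targets suffice to exclude an exact NSE for every $\eta>0$.

All our reductions use this hole-filling device to eliminate unwanted equilibria. The remaining proofs are in the appendix.

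### 4.1 Existence and Computation at Tolerance $\eta$

Example 1 is asymptotically the worst case.

**Theorem 1.** *Let $n\ge2$, $\eta\in[0,1]$ and $\varepsilon\ge0$. Every $n$-defender game under $\eta$-clearance has an $\varepsilon$-NSE if and only if $\varepsilon\ge\eta$.*

For two defenders, tolerance $\eta$ can be reached with the maximin oracle of [18],
$$M^i(Y)=\max_{c\in P^i}\min_{j\in Y}c(j),\qquad M^i(\emptyset)=+\infty .$$

**Algorithm 1.** Number the targets so that $1\prec_1 2\prec_1\dots\prec_1T$.

1. Find the least $z$ with $M^1(\{1,\dots,z\})\le M^2(\{z+1,\dots,T\})$. Put $L=\{j<z\}$, $R=\{j>z\}$ and $h=\max\{M^1(L\cup\{z\}),M^2(R\cup\{z\})\}$.
2. Choose $c^1\in P^1$ maximizing $c^1(z)$ subject to $c^1\ge h$ on $L$. Choose $c^2\in P^2$ maximizing $c^2(z)$ subject to $c^2\ge h$ on $R$.
3. Let $Z=\{j\ge z:\min(c^1(j),c^2(j))\le h\}$. Let $t$ be defender 2's most preferred target in $Z$.
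4. Set $v^i(t)=\eta c^i(t)$ for both $i$. Set $v^1=c^1$ outside $Z$, and $v^2=c^2$ on $R\setminus\{t\}$. Set every other entry to $v^i(j)=\min\{c^i(j),\eta\}$.

**Lemma 1.** *For two defenders, listed or compact, Algorithm 1 returns an $\eta$-NSE in polynomial time.*

### 4.2 Smaller Tolerances for Two Defenders with Listed Schedules

Suppose now that an exact NSE exists. Its capacities can be guessed approximately by sampling a few schedules. The remaining difficulty is deciding who delivers the optional coverage.

To see this, let the attacked target have unavoidable coverage $2\eta$, and let both defenders have capacity $b=2\eta/(1+\eta)$ on another target $k$. Their unavoidable coverage on $k$ falls short of $2\eta$ by $2\eta-2\eta b=3\alpha$. Either defender can make up the shortfall, but doing so may help its opponent deviate. Each can safely contribute $\varepsilon$, and the attacker overlooks another $\varepsilon$. So a choice must be made exactly when $\varepsilon<\alpha$. The next two lemmas make this precise.

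Given capacities $c^1,c^2$ and a target $t$, put
$$H=\eta\,(c^1(t)+c^2(t)),\qquad \ell^i(j)=\max\{\eta c^i(j),\,H-c^{i'}(j)\},$$
and define the *balanced coverage*
$$\tilde v^i(j)=\begin{cases}c^i(j)&j\succ_{i'}t,\\ \eta c^i(j)&j=t,\\ \min\{c^i(j),\ \ell^i(j)+\alpha\}&j\prec_{i'}t.\end{cases}$$
It always lies in $V^i$. It plays the role of the $t$-standard coverage of [18].

**Lemma 2.** *If $(v^1,v^2,t)$ is an NSE with capacities $c^1,c^2$, then $(\tilde v^1,\tilde v^2,t)$ is an $\alpha$-NSE.*

**Lemma 3.** *For fixed rationals $0<\eta<1$ and $0\le\varepsilon<\alpha$, $\mathrm{Gap}(\eta,\varepsilon)$ is NP-hard for listed two-defender games.*

For larger tolerances, hardness must come from the choice of capacities. A *test system* consists of a finite nonempty set $A\subseteq\{0,1\}^K$ and a nonempty finite family $(C_j)_{j\in J}$ of nonempty subsets of $K$, called tests. Its value is
$$\operatorname{val}=\min_{a\in\operatorname{conv}A}\ \max_{j\in J}\ \min_{k\in C_j}a(k).$$

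Given a test system and an integer $m\ge2$, we define a two-defender game $\Gamma_m$. Its targets are a special target $t^*$, a set $X$ of size $m$, the set $K$, and $Y=J\times[m]$. The preferences are
$$t^*\succ_1X\cup K\succ_1Y,\qquad Y\succ_2t^*\succ_2X\cup K,$$
with arbitrary orders inside each class. The schedules are shown below, where $x\in X$, $r\in[m]$, $a\in A$, $j\in J$ and $\theta\in\{0,1\}$.

| Schedule | on $t^*$ | on $X$ | on $K$ | on $Y$ |
|---|---|---|---|---|
| Defender 1: $(x,r,a)$ | $0$ | $\mathbf 1_{X\setminus\{x\}}$ | $a$ | $\mathbf 1_{J\times\{r\}}$ |
| Defender 2: $(x,j,r,\theta)$ | $\theta$ | $\mathbf 1_{\{x\}}$ | $\eta\mathbf 1_{K\setminus C_j}$ | $\mathbf 1_{Y\setminus\{(j,r)\}}$ |

**Lemma 4.** *For $\varepsilon\ge0$, the game $\Gamma_m$ has an $\varepsilon$-NSE if and only if $\varepsilon\ge\eta\operatorname{val}-1/m$.*

**Lemma 5.**

*(a) Given an explicit test system and $m$ in unary, it is NP-hard to decide whether $\operatorname{val}\le1/m$.*

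*(b) For each $m\ge2$ there is a constant $C_0$ with the following property. A 3-CNF formula with $\nu$ clauses can be converted, in time $2^{O(\sqrt\nu(\log\nu)^{C_0})}$, into an explicit test system with $\operatorname{val}\le1/m$ if the formula is satisfiable and $\operatorname{val}\ge1-1/m$ otherwise.*

Together these lemmas give the main result.

**Theorem 2.** *Fix rationals $\eta\in(0,1]$ and $\varepsilon\ge0$, and consider listed two-defender games under $\eta$-clearance.*

*(a) If $\varepsilon<\alpha$ or $\varepsilon=0$, then $\mathrm{Gap}(\eta,\varepsilon)$ is NP-hard. Deciding whether an exact NSE exists is NP-complete.*

*(b) If $\varepsilon>\alpha$, an $\varepsilon$-NSE can be found in time $N^{O(\log N)}$ whenever an NSE exists.*

*(c) If $\varepsilon<\eta$, then under ETH there is a constant $C$ such that $\mathrm{Gap}(\eta,\varepsilon)$ cannot be solved in time $N^{O(\log N/(\log\log N)^C)}$.*

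*(d) If $\varepsilon\ge\eta$, an $\varepsilon$-NSE can always be found in polynomial time.*

Under ETH, parts (b) and (c) show that Gap is neither NP-hard nor polynomial for $\alpha<\varepsilon<\eta$. Neither threshold can therefore be moved.

### 4.3 Compact Schedules and Many Defenders

Under SSAS, a compact representation does not affect the tractability of two-defender games [18]. For $\eta>0$ it removes the quasi-polynomial range. This already happens when one defender commands many patrol units, each working in its own zone.

**Lemma 6.** *For each $m\ge2$, it is NP-hard to distinguish $\operatorname{val}=0$ from $\operatorname{val}\ge1-1/m$ when $A$ is given as a Cartesian product of constant-size lists on disjoint blocks of $K$.*

**Theorem 3.** *Fix rationals $0\le\varepsilon<\eta\le1$. Then $\mathrm{Gap}(\eta,\varepsilon)$ is NP-hard for compact two-defender games. It is also NP-hard for listed games in which the number of defenders is part of the input.*

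*Remark 1.* Under clearance, a $1$-NSE is trivial to find for any $n$. Choose $t$ minimizing $\sum_i\min_{c\in P^i}c(t)$, and let every defender minimize its coverage on $t$. No target can ever fall below this total, and a deviation raises $t$ by at most $1$. In the settings of Theorem 3, no polynomial algorithm improves this guarantee by a constant unless P = NP, even when an exact NSE exists.

## 5 Conclusion

Within the family of $\eta$-clearance assumptions, SSAS is the only one that guarantees an exact equilibrium. Forcing a fraction $\eta$ of the coverage costs exactly $\eta$ in attacker tolerance. Assuming ETH, $\eta$ is also the best tolerance that two defenders can reach in polynomial time when an exact equilibrium is promised.

We leave three questions open. The first is whether Gap is NP-hard at $\varepsilon=\alpha>0$ for listed two-defender games. The second is whether an $\eta$-NSE can be found in polynomial time when $n\ge3$ and $0<\eta<1$. The third is whether Theorem 3 holds for the layered networks of [18], in which every vertex is a separate target.

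## 6 Appendix

### 6.1 Proof of Theorem 1

If $\varepsilon<\eta$, take Example 1 with $m$ large and add $n-2$ defenders whose only schedule is zero.

For the converse it suffices to find an $\eta$-NSE. Let $\rho_i(j)=|\{k:k\preceq_i j\}|$. For $\beta>0$, consider the auxiliary game with strategy sets $V^i$ and payoffs
$$\varphi_i(\mathbf v)=\min_j\big(v^{total}(j)+\beta\rho_i(j)\big)-\beta\sum_jv^i(j).$$
The strategy sets are nonempty, compact and convex. Each payoff is continuous, and concave in the player's own strategy. Such a game has a pure Nash equilibrium $\mathbf v$ [17].

Let $u=v^{total}$, and let $t$ minimize $u$. Fix $i$, and let $Z$ be the set of minimizers of $u+\beta\rho_i$.

1. For $k\in Z$ we have $0\le u(k)-u(t)\le\beta(\rho_i(t)-\rho_i(k))$. Hence $k\preceq_it$ and $u(k)\le u(t)+\beta T$.
2. For $j\notin Z$ we have $v^i(j)\le\eta$. Otherwise, lowering $v^i(j)$ slightly would be feasible and would increase $\varphi_i$. By item 1, every $j\succ_it$ lies outside $Z$, so $v^{-i}(j)\ge u(t)-\eta$.
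3. Let $\hat v\in V^i$. For small $\theta>0$, moving to $v^i+\theta(\hat v-v^i)$ changes $\varphi_i$ by at least $\theta\big(\min_{k\in Z}(\hat v(k)-v^i(k))-\beta T\big)$. This cannot be positive. So some $k\in Z$ has $\hat u(k)\le u(k)+\beta T\le u(t)+2\beta T$.

Thus (1) holds with $\varepsilon=\eta+2\beta T$. Let $\beta\to0$ along a sequence on which $t$ is constant and $\mathbf v$ converges. By continuity, the limit is $0$-AIC and satisfies (1) with $\varepsilon=\eta$. ∎

### 6.2 Proof of Lemma 1

*The algorithm is well defined.* The index $z=T$ satisfies the condition in Step 1. For the least such $z$, we have $M^1(L\cup\{z\})\le M^2(R)$ and $M^2(R\cup\{z\})\le M^1(L)$. Since $M^i$ does not increase as its argument grows, $h\le\min\{M^1(L),M^2(R),1\}$. So Step 2 is feasible. The definition of $h$ gives $\max\{c^1(z),c^2(z)\}\ge h$. The set $Z$ is nonempty because $M^2(R\cup\{z\})\le h$. Step 4 gives $\eta c^i\le v^i\le c^i$. In total we solve $O(T)$ linear programs.

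*We have $M^2(Z)\le h$.* Otherwise some $c'\in P^2$ exceeds $h$ throughout $Z$. For small $\theta>0$, the capacity $c''=(1-\theta)c^2+\theta c'$ exceeds $h$ throughout $R$, and also at $z$ if $z\notin Z$. Since $M^2(R\cup\{z\})\le h$, we must have $z\in Z$ and $c''(z)\le h<c'(z)$. Then $c''(z)>c^2(z)$, contradicting Step 2.

*Defender 1.* All targets in $L\cup\{z\}$ are $\preceq_1t$, and $v^2\le\eta$ on them. Any deviation gives one of them at most $h$. Every $j\succ_1t$ lies in $R\setminus\{t\}$, where $v^2\ge h$. So (1) holds with $\varepsilon=\eta$.

*Defender 2.* All targets in $Z$ are $\preceq_2t$, and $v^1\le\eta$ on them. Any deviation gives one of them at most $h$. Every $j\succ_2t$ lies outside $Z$, where $v^1=c^1\ge h$. Again (1) holds.

*The attacker.* Every target has capacity at least $h$ from some defender, so $v^{total}(j)\ge\min\{h,\eta\}$ for $j\ne t$. Since $t\in Z$, we have $v^{total}(t)\le\eta(1+h)\le\eta+\min\{h,\eta\}$. ∎

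### 6.3 Proof of Lemma 2

Every $j$ has $v^{total}(j)\ge v^{total}(t)\ge H$. Hence $\ell^i(j)\le v^i(j)\le c^i(j)$. It follows that $\tilde v^i\ge v^i$ on targets $\succ_{i'}t$, and $\tilde v^i\le v^i+\alpha$ on targets $\preceq_{i'}t$. Condition (1) for defender $i'$ held with tolerance $0$ against $v^i$, so it holds with tolerance $\alpha$ against $\tilde v^i$.

We have $\tilde v^{total}(t)=H$. Fix $j\ne t$ and drop it from the notation. Both defenders have $\tilde v^i\ge\ell^i\ge H-c^{i'}$. So if either delivers its full capacity at $j$, the total is at least $H$.

Otherwise the total is $\ell^1+\ell^2+2\alpha$. For both $i$,
$$\ell^i+\eta\ell^{i'}\ge\eta c^i+\eta(H-c^i)=\eta H .$$
Adding these inequalities and using $H\le2\eta$ gives
$$H-\ell^1-\ell^2\le\frac{1-\eta}{1+\eta}H\le3\alpha .$$
The total at $j$ is therefore at least $H-\alpha$, which proves $\alpha$-AIC. ∎

### 6.4 Proof of Lemma 3

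We reduce from Set Splitting, which is NP-complete [9]. Given a family $\mathcal E$ of nonempty subsets of $K$, it asks for a partition $K=K_1\cup K_2$ such that every $C\in\mathcal E$ meets both parts.

Let $b=2\eta/(1+\eta)$. We use the relations
$$b+\eta b=2\eta,\qquad b-\eta=\eta-\eta b=\tfrac32\alpha\le\eta,\qquad \eta+\alpha\le b\le1 .$$

*The game.* The targets are $t^*$, the set $K$, and $J_i=\{i\}\times(\mathcal E\cup\{\emptyset\})\times[3]$ for $i=1,2$. Let $J_i^0$ consist of the three targets $(i,\emptyset,r)$, and let $J_i^+=J_i\setminus J_i^0$. The preferences, arbitrary inside each class, are
$$J_i^+\succ_it^*\succ_iJ_i^0\succ_iK\succ_iJ_{i'} .$$
Defender $i$ has a schedule for each *hole* $g\in J_i\cup\{\bot\}$ and each *index* $r\in[3]$. Its entries are:

- $1$ on $t^*$;
- on $J_i$, the value $0$ at $g$ and $1$ elsewhere;
- on $k\in K$, the value $b-\eta$ if $g=(i,C,\cdot)$ with $k\in C$, and $b$ otherwise;
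- on $J_{i'}$, the value $\eta+\alpha$ where the last coordinate is $r$, and $\eta-\alpha/2$ elsewhere.

All entries lie in $[0,1]$. A capacity is determined by a distribution $q$ on holes and a distribution $p$ on indices, and every such pair is available. The capacity at $(i',C,r)$ is $\eta-\frac\alpha2+\frac32\alpha\,p(r)$.

*A splitting gives an NSE.* Both defenders use the hole $\bot$ and a uniform index. Defender $i$ delivers $\eta$ on $t^*$, $\eta b$ on $K_i$, and full capacity elsewhere. The totals are $2\eta$ on $\{t^*\}\cup K$ and $1+\eta$ on $J_1\cup J_2$. So $t^*$ is least covered.

Let defender $i$ deviate with hole distribution $q$, and take any $j=(i,C,r)\in J_i^+$. Then $\hat u(j)\ge\eta+\eta(1-q(j))$. For $k\in C\cap K_{i'}$ we have
$$\hat u(k)\le\eta b+b-\eta q(j)=2\eta-\eta q(j)\le\hat u(j).$$
Since $k\prec_it^*$, condition (1) holds with tolerance $0$.

*An $\varepsilon$-NSE gives a splitting.* Let $(\mathbf v,t)$ be an $\varepsilon$-NSE with $\varepsilon<\alpha$. Fix $i$ and $C\in\mathcal E\cup\{\emptyset\}$, and let $(q,p)$ describe the opponent's capacity. Choose $r$ with $p(r)\le1/3$. Defender $i$ deviates, at full capacity, to the hole $g=(i,C,r)$ and an index distribution $\hat p$ with $\hat p(r')\ge\sum_{C'}q(i',C',r')$ for all $r'$. Then
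$$\hat u(g)\le\eta,\qquad \hat u(k)=b-\eta+v^{i'}(k)\quad(k\in C).$$

Every other target has coverage at least $\eta+\alpha$. This is immediate for $t^*$, $J_i\setminus\{g\}$ and $K\setminus C$. For $j\in J_{i'}$,
$$\hat u(j)\ge\eta(1-q(j))+\eta-\tfrac\alpha2+\tfrac32\alpha\,q(j)=\eta+\alpha+(1-q(j))\big(\eta-\tfrac32\alpha\big)\ge\eta+\alpha .$$
Hence $B_\varepsilon(\hat u)\subseteq\{g\}\cup C$.

Taking $C=\emptyset$ shows that $t\succeq_ig$ for some $g\in J_i^0$, so $t\in J_i\cup\{t^*\}$. This holds for both defenders, so $t=t^*$.

Now take $C\in\mathcal E$. Since $g\succ_it^*$, some $k\in C$ lies in $B_\varepsilon(\hat u)$. It satisfies $\hat u(k)\le\eta+\varepsilon$, that is, $v^{i'}(k)\le\eta b+\varepsilon$. So every $C\in\mathcal E$ meets both sets
$$K_i=\{k\in K:v^i(k)\le\eta b+\varepsilon\},\qquad i=1,2 .$$
A target $k$ in both would have
$$v^{total}(k)\le2\eta-3\alpha+2\varepsilon<2\eta-\varepsilon\le v^{total}(t^*)-\varepsilon,$$
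contradicting $\varepsilon$-AIC. Thus $(K_1,K\setminus K_1)$ is a splitting. ∎

### 6.5 Proof of Lemma 4

*Sufficiency.* Defender 1 uses a mixture $a$ attaining val, a uniform $r$, and any $x$. It delivers $\eta a$ on $K$ and full capacity elsewhere. Defender 2 uses any schedule with $\theta=0$. Then $t^*$ has coverage $0$ and is defender 1's first choice.

Let defender 2 deviate, with distribution $q$ over the pairs $(j,r)$. Each $y=(j,r)\in Y$ has $\hat u(y)\ge1/m+\eta(1-q(y))$. Some $k\in C_j$ has $a(k)\le\operatorname{val}$, and hence
$$\hat u(k)\le\eta\operatorname{val}+\eta(1-q(y))\le\hat u(y)+\eta\operatorname{val}-1/m .$$
Since $Y$ is the set of targets $\succ_2t^*$, this proves (1).

*Necessity.* Let $(\mathbf v,t)$ be an $\varepsilon$-NSE.

Suppose first that $t\notin Y$. Defender 1's capacity is $1-p$ on $X$, $a$ on $K$, and $p'(r)$ on $J\times\{r\}$, for distributions $p,p'$ and some $a\in\operatorname{conv}A$. Defender 2 picks $j$ with $\min_{k\in C_j}a(k)\ge\operatorname{val}$ and $r$ with $p'(r)\le1/m$. It draws $x$ from $p$, sets $\theta=1$, and delivers its full capacity.

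Then $\hat u(j,r)\le1/m$. Each $x\in X$ has coverage at least $\eta(1-p(x))+p(x)\ge\eta$. The coverage is at least $\eta$ on $\{t^*\}\cup(K\setminus C_j)$, and at least $\eta\operatorname{val}$ on $C_j$. All targets $\preceq_2t$ lie outside $Y$, so (1) gives $\varepsilon\ge\eta\operatorname{val}-1/m$.

Suppose instead that $t\in Y$. Defender 2's capacity is $p$ on $X$ and $1-q$ on $Y$, for distributions $p,q$. Defender 1 picks $x$ with $p(x)\le1/m$ and any $a$. It draws $r$ from the second marginal of $q$ and delivers its full capacity. Then $\hat u(x)\le1/m$, while every $y\in Y$ has $\hat u(y)\ge\eta(1-q(y))+q(y)\ge\eta$. Condition (1) gives $\varepsilon\ge\eta-1/m\ge\eta\operatorname{val}-1/m$. ∎

### 6.6 Proof of Lemma 5

**(a)** Take a 3-CNF formula on variables $x_1,\dots,x_{m-1}$. The coordinates in $K$ are the numbers $0,\dots,m-1$ and the literals. The set $A$ has a vector for each literal and one extra vector $\bot$, chosen so that a mixture $p$ gives
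$$a(0)=p(\bot),\qquad a(l)=p(x_l)+p(\neg x_l),\qquad a(\lambda)=p(\neg\lambda)+p(\bot)$$
for each $l\ge1$ and each literal $\lambda$. The tests are the singletons $\{0\},\dots,\{m-1\}$ and the clauses.

Given a satisfying assignment, put weight $1/m$ on $\bot$ and on each true literal. This shows $\operatorname{val}\le1/m$.

Conversely, suppose $p$ witnesses $\operatorname{val}\le1/m$. The numbers $a(0),\dots,a(m-1)$ sum to $1$, so each equals $1/m$. Then $a(\lambda)\le1/m$ holds exactly when $p(\neg\lambda)=0$. This is true of at most one literal per variable and at least one literal per clause, so the formula is satisfiable.

**(b)** A Label Cover instance has a bipartite graph $(U,W,E)$, alphabets $\Sigma_U,\Sigma_W$, and maps $\pi_e:\Sigma_U\to\Sigma_W$. Labels $\sigma,\tau$ satisfy $e=(u,w)$ if $\pi_e(\sigma(u))=\tau(w)$. We use the following result.

> **Theorem (Bafna, Minzer and Vyas [4, Theorem 1.2]).** For every $\delta>0$ there is a polynomial-time reduction from 3-SAT instances of size $\nu$ to Label Cover instances of size $\nu(\log\nu)^{O_\delta(1)}$ with alphabets of size $O_\delta(1)$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most a $\delta$ fraction of the edges.

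*Construction.* Apply the theorem with $\delta=1/(4m^2)$, delete isolated vertices, and put $\omega=\sqrt{|E|}$. Partition $U$ greedily into groups, closing a group once it meets at least $\omega$ edges and merging any remainder into the last group. This gives groups $U_1,\dots,U_G$ with $G\le\omega$ and $|U_g|\le2\omega+1$. The fraction $\mu_g$ of edges meeting $U_g$ is at least $1/\omega$. Put $d=\lceil8m\omega\rceil$.

There is a test for every pair $(I,\mathbf w)$, where $I\subseteq[G]$ has $\mu(I)\le1/m$ and $\mathbf w\in W^d$. It consists of the coordinates $(I,\mathbf w,\boldsymbol\tau)$ with $\boldsymbol\tau\in\Sigma_W^d$, and $K$ is the union of the tests.

The set $A$ has a vector for each pair $(g,\sigma)$, where $\sigma$ labels $U_g$. Its entry at $(I,\mathbf w,\boldsymbol\tau)$ is $0$ if

- $g\notin I$, and
- $\pi_e(\sigma(u))=\tau_r$ for every $r\in[d]$ and every edge $e=(u,w_r)$ with $u\in U_g$.

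Otherwise the entry is $1$. The system can be written down in time $2^{O(\omega\log|E|)}$, which has the required form.

*Satisfiable formulas.* Take a labeling that satisfies every edge, and give weight $\mu_g$ to its restriction to $U_g$. In the test $(I,\mathbf w)$, let $\tau_r$ be the label of $w_r$. That coordinate has value $\mu(I)\le1/m$.

*Unsatisfiable formulas.* Let $a$ come from any mixture $p$ over the pairs $(g,\sigma)$, with marginals $p_g$. The set $I=\{g:p_g>m\mu_g\}$ has $\mu(I)\le1/m$. Label $U$ at random by drawing the labels of each $U_g$ from $p(\cdot\mid g)$, or arbitrarily if $p_g=0$. Define:

- $f_g(w)$, the fraction of the edges at $w$ that lead to $U_g$;
- $\psi_g(w,\tau)$, the expected fraction of the edges at $w$ that lead to $U_g$ and are satisfied when $w$ has label $\tau$;
- $\psi(w)=\max_\tau\sum_g\psi_g(w,\tau)$.

If $w$ is drawn in proportion to its degree, then $\mathbb E f_g(w)=\mu_g$. Also $\mathbb E\psi(w)\le\delta$, because this is the expected fraction of satisfied edges when every $w$ receives its maximizing label.

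Fix $\mathbf w$ and $\boldsymbol\tau$, and put $F_g=\sum_rf_g(w_r)$. Let $z_g$ be the probability, given $g$, that the sampled vector is $0$ at $(I,\mathbf w,\boldsymbol\tau)$. Then $z_g=0$ for $g\in I$. A zero entry requires all edges counted in $F_g$ to be satisfied, so
$$z_gF_g\le\sum_r\psi_g(w_r,\tau_r).$$
If $g\notin I$ and $F_g\ge d\mu_g/2$, this gives $p_gz_g\le\frac{2m}{d}\sum_r\psi_g(w_r,\tau_r)$. Summing over $g$,
$$1-a(I,\mathbf w,\boldsymbol\tau)=\sum_gp_gz_g\le\sum_gp_g\,\mathbf 1[F_g<d\mu_g/2]+\frac{2m}{d}\sum_r\psi(w_r). \tag{2}$$

The right side does not depend on $\boldsymbol\tau$. Draw $w_1,\dots,w_d$ independently in proportion to degree. Then $F_g$ has mean $d\mu_g$ and variance at most $d\mu_g$. By Chebyshev's inequality,
$$\Pr[F_g<d\mu_g/2]\le\frac{4}{d\mu_g}\le\frac1{2m}.$$
The right side of (2) thus has expectation at most $1/(2m)+2m\delta=1/m$. So for some $\mathbf w$, every coordinate of the test $(I,\mathbf w)$ has value at least $1-1/m$. ∎

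### 6.7 Proof of Theorem 2

**(a)** For $\eta<1$ we have $\alpha>0$, and hardness is Lemma 3. For $\eta=1$ only $\varepsilon=0$ is claimed, and this follows from Lemmas 4 and 5(a).

For membership in NP, fix $t$, $i$ and $j\succ_it$. To induce an attack on $j$, defender $i$ does best to deliver $\eta c(j)$ on $j$ and full capacity on the targets $\preceq_it$. So (1) with $\varepsilon=0$ requires, for each such $j$,
$$\max_{c\in P^i}\min_{k\preceq_it}\big(v^{-i}(k)+c(k)-v^{-i}(j)-\eta c(j)\big)\le0 .$$
By the minimax theorem, the left side is the minimum of $y\cdot v^{-i}-v^{-i}(j)+\zeta$ over the polyhedron
$$\{(y,\zeta):\ y\text{ is a distribution on }\{k\preceq_it\},\ \ \zeta\ge y\cdot s-\eta s(j)\ \text{ for all } s\in\mathcal S^i\}.$$
This polyhedron does not depend on $\mathbf v$, and the minimum is attained at a vertex of polynomial bit length. Guess $t$ and one such vertex for each pair $(i,j)$. The remaining conditions are linear in the coverages and capacities.

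**(b)** Let $\delta=(\varepsilon-\alpha)/12$ and $\kappa=\lceil\ln(4T)/(2\delta^2)\rceil$. Enumerate every target $t$ and every pair of capacities that are each an average of $\kappa$ schedules, with repetition allowed. Test whether the balanced coverage forms an $\varepsilon$-NSE with $t$. This takes time $N^{O(\log N)}$.

Suppose an NSE exists, with capacities $c^1,c^2$. By Hoeffding's inequality and a union bound, some average of $\kappa$ schedules is within $\delta$ of $c^i$ at every target. Replacing both capacities by such averages changes $H$ by at most $2\delta$ and each $\tilde v^i(j)$ by at most $3\delta$. The tolerance needed in (1) grows by at most $6\delta$, and that needed for AIC by at most $12\delta$. By Lemma 2, some candidate passes.

**(c)** Fix an integer $m>2/(\eta-\varepsilon)$. By Lemma 4, $\Gamma_m$ has an NSE if $\operatorname{val}\le1/m$. It has no $\varepsilon$-NSE if $\operatorname{val}\ge1-1/m$, because then $\eta\operatorname{val}-1/m\ge\eta-2/m>\varepsilon$.

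Lemma 5(b) therefore reduces 3-SAT with $\nu$ clauses to $\mathrm{Gap}(\eta,\varepsilon)$ with $\log N=O(\sqrt\nu(\log\nu)^{C_0})$. For $C=2C_0+1$, an algorithm with the stated running time would solve 3-SAT in time $2^{O(\nu/\log\nu)}$. By the sparsification lemma [10], ETH excludes time $2^{o(\nu)}$.

**(d)** This is Lemma 1. ∎

### 6.8 Proof of Lemma 6

Apply the Label Cover theorem with $\delta=1/m^2$. The coordinates are the pairs $(x,\sigma)$ of a vertex and one of its labels. Each vertex $x$ forms a block, whose list consists of the vectors with exactly one zero. Thus $\operatorname{conv}A$ consists of the vectors $a(x,\sigma)=1-p_x(\sigma)$, where each $p_x$ is a distribution on labels. For every edge $e=(u,w)$ and every $S\subseteq\Sigma_W$, include the nonempty test
$$C_{e,S}=\{(u,\sigma):\pi_e(\sigma)\in S\}\cup\{(w,\tau):\tau\notin S\}.$$

A labeling that satisfies every edge places a zero in every test, so $\operatorname{val}=0$.

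Conversely, suppose $a$ witnesses $\operatorname{val}<1-1/m$. Let $L_x=\{\sigma:p_x(\sigma)>1/m\}$, so that $|L_x|<m$. Every test contains some $(x,\sigma)$ with $\sigma\in L_x$. For $S=L_w$, this gives $\sigma\in L_u$ with $\pi_e(\sigma)\in L_w$. Choosing labels uniformly from the lists satisfies each edge with probability greater than $1/m^2$. Hence the formula is satisfiable. ∎

### 6.9 Proof of Theorem 3

Choose $m$ as in the proof of Theorem 2(c), and build $\Gamma_m$ from the test system of Lemma 6. The polytope $P^1$ is an affine image of a product of simplices, and defender 2 has polynomially many schedules. The game is therefore compact, and Lemma 4 gives the first claim.

For the second claim, set defender 1's entries on $K$ to zero. Give each block of $K$ to a new defender with preference $\succ_1$, whose schedules are that block's list extended by zeros. This game is listed and has polynomial size. The new defenders' joint capacities on $K$ range over exactly $\operatorname{conv}A$.

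The proof of Lemma 4 applies to this game. In the sufficiency part, the new defenders obtain their first choice $t^*$. The necessity part uses only deviations by defenders 1 and 2, and defender 1's deviation does not rely on coverage of $K$. ∎
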